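\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\title{Locally Proportional Makespan Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scheduling on unrelated machines with payments when every machine compares its outcome with the average outcome of its neighbors in a network. On the complete graph this requirement is proportionality, which is known to cost a factor of $3/2$ in the makespan. On the directed cycle it is cyclic envy-freeness, whose cost is known to be unbounded. We show that symmetry of the comparisons is enough for a constant bound. On every connected undirected network, with arbitrary edge weights, a locally proportional schedule within a factor $(3+\sqrt5)/2<2.62$ of the optimal makespan can be computed in polynomial time. The best bound previously available was logarithmic in the number of machines. If every machine has a twin with the same costs and the same neighbors, the factor improves to $2$, and we prove that $2$ is tight. Without twins, the worst-case factor lies between $2$ and $(3+\sqrt5)/2$, and we leave its value open. Symmetry cannot be relaxed: for every $\epsilon>0$, no constant factor holds over networks in which the two directions of an edge may differ in weight by a factor of $1+\epsilon$. The upper bounds rest on a sharp inequality for graph Laplacians.
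\end{abstract}

\section{Introduction}

A set $[n]$ of indivisible jobs is to be assigned to a set $[m]$ of machines, where machine $i$ needs time $c_{i,j}$ to process job $j$. The \emph{makespan} of an assignment is the largest total processing time of a machine. When the machines are agents and the jobs are chores, we also want the assignment to be fair, and we may use payments to achieve this.

How much makespan must be given up depends on the fairness notion. Cohen, Feldman, Fiat, Kaplan, and Olonetsky~\cite{CFFKO} showed that envy-freeness costs a factor of $O(\log m)$, and in the worst case a factor of $\Omega(\log m/\log\log m)$. Feldman, Garg, Narayan, and Ponitka~\cite{FGNP} showed that proportionality costs exactly $3/2$. They also observed that the lower bound of~\cite{CFFKO} already holds for \emph{cyclic envy-freeness}, where the machines sit on a cycle and each must not envy its predecessor.

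These two notions from~\cite{FGNP} have the same form. Each imposes one constraint per machine, which compares the machine's outcome with the average over a reference group. The group is everybody in the first case and the predecessor in the second. Both are therefore cases of \emph{local proportionality} on a network, a notion introduced for cake cutting by Abebe, Kleinberg, and Parkes~\cite{AKP} and by Bei, Qiao, and Zhang~\cite{BQZ}. This suggests the following question.

\begin{center}
Which property of the network makes local proportionality compatible with a small makespan?
\end{center}

One might expect the answer to involve large degrees or good expansion, since the proof of the $3/2$ bound averages over the entire cost matrix. We show that none of this is needed. It is enough that comparisons are mutual. For example, the loss is bounded on undirected cycles, although it is unbounded on directed ones.

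\subsection{Our Results}

In Section~\ref{sec:char} we characterize the allocations that payments can make locally proportional on a connected undirected network. Our main result is the following bound, which depends neither on the network nor on its size. Table~\ref{tab} compares our bounds with the known ones.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Networks} & \textbf{Upper Bound} & \textbf{Lower Bound}\\ \hline
Complete graphs & $3/2$ \cite{FGNP} & $3/2$ \cite{FGNP}\\
Undirected & $(3+\sqrt5)/2$ (Theorem~\ref{thm:main}) & $2$ (Theorem~\ref{thm:lower})\\
Undirected, every machine has a twin & $2$ (Theorem~\ref{thm:twins}) & $2$ (Theorem~\ref{thm:lower})\\ \hline
Symmetric up to a factor $1+\epsilon$ & $O(\log m)$ \cite{CFFKO} & unbounded (Theorem~\ref{thm:directed})\\
Directed cycles & $O(\log m)$ \cite{CFFKO} & $\Omega(\log m/\log\log m)$ \cite{CFFKO,FGNP}\\ \hline
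\end{tabular}
\caption{Worst-case makespan approximation of locally proportional mechanisms over each class of networks.}
\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
On every connected undirected network, with arbitrary edge weights, there is a polynomial-time locally proportional mechanism that gives a $(3+\sqrt5)/2$-approximation to the optimal makespan.
\end{theorem}

Two machines are \emph{twins} if they have the same cost for every job and the same edge weight to every other machine. When machines come at least in pairs, we determine the exact factor.

\begin{theorem}\label{thm:twins}
On every connected undirected network, there is a polynomial-time locally proportional mechanism that gives a $2$-approximation to the optimal makespan over the instances in which every machine has a twin.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$, there is a connected, unweighted, undirected network on which no locally proportional mechanism gives a $(2-\epsilon)$-approximation to the optimal makespan, even over the instances in which every machine has a twin.
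\end{theorem}

In particular, the bound of $3/2$ does not extend from complete graphs to all graphs.

Both upper bounds are obtained by rounding a fair fractional allocation. The loss in rounding depends on the largest processing time $c_{i,j}$ that this allocation uses. We determine the exact trade-off between that quantity and the fractional makespan. Let
\[
\Lambda(K)=\frac{K^2}{4(K-1)}.
\]

\begin{theorem}\label{thm:frac}
Let $K\in(1,2]$. On every connected undirected network, every instance with optimal (integral) makespan $\opt$ has a locally proportionable fractional allocation that uses only pairs with $c_{i,j}\le K\cdot\opt$ and has makespan at most $\Lambda(K)\cdot\opt$. The constant $\Lambda(K)$ cannot be decreased, even on weighted trees.
\end{theorem}

Since $\Lambda(2)=1$, processing times of at most $2\cdot\opt$ suffice for a fractional makespan of $\opt$, and no smaller threshold does.

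In Section~\ref{sec:lottery} we deduce that, if fairness is only required in expectation, the allocation need not depend on the network. One lottery, each of whose outcomes has makespan at most $\frac{3+\sqrt5}{2}\cdot\opt$, can be made locally proportional in expectation on every undirected network.

Finally, we show that an arbitrarily small asymmetry destroys the constant bound.

\begin{theorem}\label{thm:directed}
For every $\epsilon>0$ and $\beta\ge1$, there is a connected network whose weights satisfy $w_{i,k}\le(1+\epsilon)\cdot w_{k,i}$ for all machines $i,k$, and on which no locally proportional mechanism gives a $\beta$-approximation to the optimal makespan.
\end{theorem}

\subsection{Our Techniques}

View the costs of a job as a function on the vertices of the network, and apply the Laplacian $L$ to it. We call the value at machine $i$ the \emph{excess} of the job at $i$. On a connected undirected network, an allocation can be made locally proportional exactly when its total excess is at most zero. This is a single linear constraint, so the rounding procedure of Shmoys and Tardos~\cite{ST} preserves it. The difficulty is to find a fractional solution that never places a piece of a job on a very slow machine. On the directed cycle, no such solution with bounded makespan need exist.

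We argue by duality. Putting a price $y_i$ on the load of each machine replaces $L$ by $H=L+\mathrm{diag}(y)$, and we must bound the total price paid when every bundle of an optimal schedule chooses its cheapest admissible machine. The cost functions of different bundles are unrelated. However, we can bound all of them from below by members of a single one-parameter family, namely the solutions of an obstacle problem for $H$. Each coordinate of this family is a concave curve, and the price paid by a bundle is controlled by the area above its curve. When $H$ is symmetric, the family minimizes a quadratic energy, and this determines the sum of the areas exactly.

The lower bound of $2$ uses an instance where every machine must receive exactly one job. This pins two jobs to machines where their excess is positive. The network grows so quickly away from these machines that all the other jobs together cannot compensate.

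\subsection{Related Works}

\paragraph{Fair Job Scheduling.} The closest work is~\cite{FGNP}, whose model we use and whose mean-efficiency characterization we generalize. Envy-free scheduling was introduced by Hartline et al.~\cite{HIMSZ}. Envy-freeness implies local proportionality on every network, so the $O(\log m)$ bound of~\cite{CFFKO} applies to our problem. To our knowledge, it was the best published bound that does. It is also shown in~\cite{CFFKO} that divisible jobs admit an envy-free schedule of optimal makespan. That result puts no bound on the processing times used, and such a bound is the content of Theorem~\ref{thm:frac}. Discarding large processing times and rounding a linear program is the classical method of~\cite{LST,ST}.

\paragraph{Fair Division on Networks.} The papers~\cite{AKP,BQZ} study local fairness for a divisible cake without money. As noted in~\cite{AKP}, neither of proportionality and local proportionality implies the other. Comparisons along a graph have also been studied for indivisible goods, both without money~\cite{ABCGL} and in negotiations with side payments~\cite{CEM}. These works do not address the makespan.

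\paragraph{Landscape Functions and Obstacle Problems.} The vector $u=H^{-1}\one$ is the landscape function of Filoche and Mayboroda~\cite{FM}. If the bound on processing times is dropped, our main lemma reduces to $\sum_i 1/u_i\le\sum_i y_i$. This is the known landscape uncertainty principle applied to a constant function (see, e.g., \cite{SWZ} for graphs). The description of the solution of a discrete obstacle problem as an extremal subsolution is also classical~\cite{CPS}, and we reprove what we need. We have not found the version with an obstacle, Lemma~\ref{lem:key}, in the literature.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, and $\one_S$ is the indicator vector of a set $S$. Inequalities between vectors are coordinatewise. Statements about running time assume rational inputs.

\subsection{Job Scheduling}

An \emph{instance} is a matrix $c\in\R_{\ge0}^{m\times n}$. We write $c_i(S)=\sum_{j\in S}c_{i,j}$ for a set $S$ of jobs, and $c^j=(c_{i,j})_{i\in[m]}$ for the \emph{cost vector} of job $j$. An \emph{allocation} is a partition $A=(A_1,\dots,A_m)$ of the jobs into possibly empty bundles. Its makespan is $\max_i c_i(A_i)$, and $\opt$ is the smallest makespan of an allocation.

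A \emph{fractional allocation} is a matrix $x\ge0$ with $\sum_i x_{i,j}=1$ for every job $j$. The load of machine $i$ is $\ell_i(x)=\sum_j c_{i,j}x_{i,j}$, and the makespan is the largest load. We say that $x$ \emph{uses} the pair $(i,j)$ if $x_{i,j}>0$. We identify allocations with integral matrices $x$.

\begin{definition}[Mechanisms]
A \emph{mechanism} maps each instance to an allocation $A$ and payments $p\in\R^m$. It gives a \emph{$\beta$-approximation} over a set of instances if the makespan of $A$ is at most $\beta\cdot\opt$ on each of them.
\end{definition}

\subsection{Fairness Notions}

\begin{definition}[Networks]
A \emph{network} is a matrix $w\in\R_{\ge0}^{m\times m}$ with zero diagonal, where $w_{i,k}$ is the weight that machine $i$ gives to machine $k$. It is \emph{undirected} if $w$ is symmetric, \emph{balanced} if $\sum_k w_{i,k}=\sum_k w_{k,i}$ for every $i$, and \emph{unweighted} if all entries are $0$ or $1$. It is \emph{connected} if its positive entries form a strongly connected digraph.
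\end{definition}

The disutility of machine $i$ is $c_i(A_i)-p_i$. We require it to be at most the weighted average of the disutilities that $i$ would have in the places of its neighbors.

\begin{definition}[Local proportionality]
A pair $(A,p)$ is \emph{locally proportional} on $w$ if, for every machine $i$,
\begin{equation}\label{eq:lp}
\sum_{k\in[m]} w_{i,k}\Big[\big(c_i(A_i)-p_i\big)-\big(c_i(A_k)-p_k\big)\Big]\le0 .
\end{equation}
A mechanism is locally proportional if all its outputs are. An allocation $A$ is \emph{locally proportionable} if \eqref{eq:lp} holds for some $p$. The same terms apply to a fractional allocation $x$, with $\sum_j c_{i,j}x_{k,j}$ in place of $c_i(A_k)$.
\end{definition}

On the unweighted complete graph, \eqref{eq:lp} is proportionality as defined in~\cite{FGNP}. If the only positive weights are $w_{i,i-1}$, with indices modulo $m$, it is cyclic envy-freeness.

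\section{Characterization of Locally Proportionable Allocations}\label{sec:char}

The \emph{Laplacian} of a network is the matrix $L$ given by
\[
(Lf)_i=\sum_{k\in[m]} w_{k,i}\,(f_i-f_k)\qquad\text{for } f\in\R^m .
\]

\begin{definition}[Excess]
The \emph{excess} of job $j$ at machine $i$ is $d_{i,j}=(Lc^j)_i$. The excess of a fractional allocation $x$ is $D(x)=\sum_{i,j}d_{i,j}x_{i,j}$.
\end{definition}

\begin{lemma}\label{lem:char}
On a balanced network, every locally proportionable allocation $A$ satisfies $D(A)\le0$. On a connected undirected network the converse holds as well, and suitable payments with sum zero can be computed in polynomial time. Both statements also hold for fractional allocations.
\end{lemma}

\begin{proof}
Let $e_i=\sum_k w_{i,k}\big(c_i(A_i)-c_i(A_k)\big)$. Then \eqref{eq:lp} reads
\begin{equation}\label{eq:e}
e_i\le\sum_k w_{i,k}(p_i-p_k).
\end{equation}
Using balance in the first term of $e_i$ and exchanging $i$ and $k$ in the second, we get
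\[
\sum_i e_i=\sum_{i,k}w_{k,i}\big(c_i(A_i)-c_k(A_i)\big)=D(A).
\]
By balance, the right-hand sides of \eqref{eq:e} sum to zero. Hence $D(A)\le0$ is necessary.

On a connected undirected network, the right-hand side of \eqref{eq:e} is $(Lp)_i$, and $L$ is a bijection on the vectors with sum zero. So we can solve $Lp=e-(D(A)/m)\cdot\one$ with $\sum_ip_i=0$. If $D(A)\le0$, this solution satisfies \eqref{eq:e}. The argument for fractional allocations is identical.
\end{proof}

On the complete graph, $D(A)=m\sum_i c_i(A_i)-\sum_i c_i([n])$, so the condition is the mean efficiency of~\cite{FGNP}.

\section{Locally Proportional Mechanisms}

Throughout this section, the network is connected and undirected.

\subsection{Fractional Allocations}

The following inequality is the main step. In its application, $f^t$ is the cost vector of the bundle that an optimal schedule gives to machine $t$.

\begin{lemma}\label{lem:key}
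Let $K>1$, let $y\in\R^m_{>0}$, and let $H=L+\mathrm{diag}(y)$. For each $t\in[m]$, let $f^t\in\R^m$ satisfy $f^t_t\le1$, and define
\[
v_t=\min\big\{(Hf^t)_i:\ i\in[m],\ f^t_i\le K\big\}.
\]
Then $\sum_t v_t\le\Lambda(K)\cdot\sum_i y_i$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison.} For $v\in\R$, call $u\in\R^m$ a \emph{$v$-subsolution} if $u\le K\one$ and $Hu\le v\one$. Call $f\in\R^m$ a \emph{$v$-supersolution} if $(Hf)_i\ge v$ for every $i$ with $f_i<K$.

We claim that any such $u$ and $f$ satisfy $u\le f$. Otherwise, let $i$ maximize $u_i-f_i$, so that $u_i-f_i>0$. Then $(L(u-f))_i\ge0$, and hence $(H(u-f))_i\ge y_i(u_i-f_i)>0$. On the other hand, $f_i<u_i\le K$ gives $(Hf)_i\ge v\ge(Hu)_i$, a contradiction.

\emph{Step 2: a concave family.} The matrix $H$ is symmetric and positive definite. For $v\in\R$, let $u(v)$ be the unique minimizer in
\[
\Phi(v)=\min_{u\le K\one}\Big(\tfrac12\,u^\top Hu-v\cdot\one^\top u\Big).
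\]
The optimality conditions say that $(Hu(v))_i\le v$ for all $i$, with equality whenever $u_i(v)<K$. So $u(v)$ is both a $v$-subsolution and a $v$-supersolution. By Step~1, it is the largest $v$-subsolution.

A $v$-subsolution is also a $v'$-subsolution for $v'\ge v$, so each coordinate $u_t(\cdot)$ is nondecreasing. For $\theta\in[0,1]$, the vector $\theta u(v)+(1-\theta)u(v')$ is a $(\theta v+(1-\theta)v')$-subsolution, so each coordinate is concave. Let $V=K\max_i y_i$. Since $H(K\one)=Ky$, we have $u(v)=K\one$ for all $v\ge V$.

\emph{Step 3: the total area.} Define $I_t=\int_0^V\big(K-u_t(v)\big)\,dv\ge0$. For $v<v'$, using each of $u(v)$ and $u(v')$ as a candidate in the other's minimization problem gives
\[
-(v'-v)\cdot\one^\top u(v')\ \le\ \Phi(v')-\Phi(v)\ \le\ -(v'-v)\cdot\one^\top u(v).
\]
Summing over finer and finer partitions of $[0,V]$ yields $\Phi(V)-\Phi(0)=-\int_0^V\one^\top u(v)\,dv$. We have $\Phi(0)=0$ and $\Phi(V)=\frac{K^2}{2}\sum_iy_i-VKm$. Therefore
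\begin{equation}\label{eq:area}
\sum_{t\in[m]} I_t=VKm+\Phi(V)=\frac{K^2}{2}\sum_{i\in[m]}y_i .
\end{equation}

\emph{Step 4: a single area.} We show that $I_t\ge2(K-1)v_t$ for every $t$. This is clear if $v_t\le0$, so let $v_t>0$. By the definition of $v_t$, the vector $f^t$ is a $v_t$-supersolution. Step~1 gives $u_t(v_t)\le f^t_t\le1$, and in particular $v_t<V$. By concavity, there is a slope $a$ such that
\[
u_t(v)\le1+a(v-v_t)\qquad\text{for all }v .
\]
Taking $v=V$ shows that $a>0$ and that $b=v_t+(K-1)/a$ is at most $V$. The inequality can be written as $K-u_t(v)\ge a(b-v)$. Hence, by the AM--GM inequality,
\[
I_t\ \ge\ \int_0^b a(b-v)\,dv\ =\ \frac{(av_t+K-1)^2}{2a}\ \ge\ 2(K-1)v_t .
\]
Summing over $t$ and applying \eqref{eq:area} proves the lemma.
\end{proof}

For $\kappa,\lambda\ge0$, let $\LP(\kappa,\lambda)$ be the following system of constraints on a fractional allocation $x$:
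\[
D(x)\le0,\qquad \ell_i(x)\le\lambda\ \text{ for all } i,\qquad x_{i,j}=0\ \text{ whenever } c_{i,j}>\kappa .
\]

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
We prove existence here and tightness in Appendix~\ref{app}. By Lemma~\ref{lem:char}, it suffices to show that $\LP(K\cdot\opt,\Lambda(K)\cdot\opt)$ is feasible. Let $B$ be an optimal allocation. If $\opt=0$, then $B$ itself is feasible, since $c_{i,j}=0$ implies $d_{i,j}\le0$. Otherwise, scale the costs so that $\opt=1$.

Let $X$ be the polytope of fractional allocations that use only pairs with $c_{i,j}\le K$. It contains $B$. Suppose that the system is infeasible. Then the compact convex set
\[
\big\{\big(D(x),\ \ell_1(x)-\Lambda(K),\ \dots,\ \ell_m(x)-\Lambda(K)\big):x\in X\big\}
\]
is disjoint from the nonpositive orthant. So some linear functional with nonnegative coefficients is strictly positive on it. By compactness, we may perturb the coefficients to be positive, and then scale the first one to $1$. This gives $y\in\R^m_{>0}$ with
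\begin{equation}\label{eq:sep}
D(x)+\sum_i y_i\ell_i(x)>\Lambda(K)\cdot\sum_iy_i\qquad\text{for all }x\in X .
\end{equation}

Apply Lemma~\ref{lem:key} to $y$ and the vectors $f^t=\sum_{j\in B_t}c^j$, which satisfy $f^t_t=c_t(B_t)\le1$. Let $i_t$ attain the minimum that defines $v_t$, and let $x$ give the entire bundle $B_t$ to machine $i_t$, for every $t$. Since $c_{i_t}(B_t)\le K$, we have $x\in X$. Moreover,
\[
D(x)+\sum_iy_i\ell_i(x)=\sum_t(Hf^t)_{i_t}=\sum_tv_t\le\Lambda(K)\cdot\sum_iy_i ,
\]
which contradicts \eqref{eq:sep}.
\end{proof}

\subsection{General Instances}

We use the rounding procedure of~\cite{ST}. We recall its proof, because the case of twins needs slightly more than the usual statement.

\begin{lemma}[Shmoys and Tardos~\cite{ST}]\label{lem:st}
Given a fractional allocation $x$ and arbitrary real numbers $d_{i,j}$, one can compute in polynomial time an allocation $A$ that uses only pairs used by $x$, and such that:
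\begin{enumerate}
\item[(a)] $\sum_i\sum_{j\in A_i}d_{i,j}\le\sum_{i,j}d_{i,j}x_{i,j}$;
\item[(b)] after a most expensive job is removed from a nonempty bundle $A_i$, the rest costs machine $i$ at most $\ell_i(x)$;
\item[(c)] for every $i$ and $\tau$, at most $\big\lceil\sum_{j:\,c_{i,j}>\tau}x_{i,j}\big\rceil$ jobs in $A_i$ have $c_{i,j}>\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each machine $i$, sort the jobs by nonincreasing $c_{i,j}$, and pour the amounts $x_{i,j}$ in this order into consecutive slots of capacity $1$. This is a fractional matching between jobs and slots that covers every job. Give weight $d_{i,j}$ to the edges between job $j$ and the slots of machine $i$. Let $A$ be given by a minimum-weight matching within the support that covers every job. The bipartite matching polytope is integral, so such a matching exists and satisfies~(a).

A job matched to slot $r+1$ of machine $i$ costs at most the total cost of the fractional contents of slot $r$, because that slot is full and contains no cheaper job. So the jobs matched to slots other than the first cost at most $\ell_i(x)$ together, which gives~(b). The jobs with $c_{i,j}>\tau$ are poured first, which gives~(c).
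\end{proof}

The mechanism does not need to know an optimal allocation.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Threshold Mechanism}
\begin{enumerate}
\item For each entry $\kappa$ of the matrix $c$, compute the smallest $\lambda(\kappa)$ for which $\LP(\kappa,\lambda(\kappa))$ is feasible. Set $\lambda(\kappa)=\infty$ if there is none.
\item Choose $\kappa$ to minimize $\kappa+\lambda(\kappa)$, and let $x$ be a solution of $\LP(\kappa,\lambda(\kappa))$.
\item Round $x$ to an allocation $A$ by Lemma~\ref{lem:st}, with the excesses as the numbers $d_{i,j}$.
\item Return $A$ with the payments of Lemma~\ref{lem:char}.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism solves at most $mn$ linear programs, one matching problem, and one linear system, so it runs in polynomial time.

Let $\rho=1/\sqrt5$ and $K=1+\rho$, and let $\kappa^*$ be the largest entry of $c$ that is at most $K\cdot\opt$. Theorem~\ref{thm:frac} gives $\lambda(\kappa^*)\le\Lambda(K)\cdot\opt$. So the chosen threshold satisfies
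\[
\kappa+\lambda(\kappa)\le\big(K+\Lambda(K)\big)\cdot\opt=\Big(\frac32+\frac{5\rho}{4}+\frac1{4\rho}\Big)\cdot\opt=\frac{3+\sqrt5}{2}\cdot\opt .
\]
By Lemma~\ref{lem:st}(b), the makespan of $A$ is at most $\kappa+\lambda(\kappa)$. By Lemma~\ref{lem:st}(a), we have $D(A)\le D(x)\le0$, so the output is locally proportional by Lemma~\ref{lem:char}.
\end{proof}

\begin{remark}
Connectivity is needed only for the running time. On a disconnected undirected network, we can run the mechanism separately on each component, with the jobs that an optimal allocation assigns to that component. The same applies to Theorem~\ref{thm:twins}, since twins are either isolated or in the same component.
\end{remark}

\subsection{Instances with Twins}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Group the machines into classes, placing $i$ and $i'$ together if $c_{i,j}=c_{i',j}$ and $d_{i,j}=d_{i',j}$ for every job $j$. Twins lie in the same class, because an edge between them contributes nothing to their excesses. So every class has at least two machines.

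Compute the values $\lambda(\kappa)$ as before, but choose $\kappa$ to minimize $\tau=\max\{\kappa/2,\lambda(\kappa)\}$. Theorem~\ref{thm:frac} with $K=2$ gives $\tau\le\opt$. Let $x$ solve $\LP(2\tau,\tau)$. Merge each class into one machine by adding up its rows of $x$, and apply Lemma~\ref{lem:st}. However we then distribute the jobs within the classes, the total excess is at most $D(x)\le0$. By Lemma~\ref{lem:char}, it remains to distribute them with makespan at most $2\tau$. This is trivial if $\tau=0$, so let $\tau>0$.

Consider a class of $N\ge2$ machines that receives at least one job. Its fractional load is at most $N\tau$, and each of its jobs costs at most $2\tau$. Call a job \emph{large} if it costs more than $\tau$. By Lemma~\ref{lem:st}(c), the class receives at most $N$ large jobs. Put a most expensive job alone on the first machine. By Lemma~\ref{lem:st}(b), the remaining jobs cost at most $N\tau$ in total, and at most $N-1$ of them are large. Put these large jobs on distinct machines among the other $N-1$. Then add each remaining job to any of these $N-1$ machines whose load stays at most $2\tau$.

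If a job of cost $\sigma\le\tau$ fits nowhere, then each of the $N-1$ machines has load greater than $2\tau-\sigma$. Together with this job, their jobs then cost more than
\[
(N-1)(2\tau-\sigma)+\sigma=N\tau+(N-2)(\tau-\sigma)\ge N\tau ,
\]
a contradiction. So every job is placed.
\end{proof}

We next prove the matching lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $s\ge3$ with $4/s<\epsilon$, and let $T=8s^2$ and $q=8sT$.

\emph{The network.} There is a set $V_0$ of two machines. For each $a\in\{s,s+1,\dots,T\}$, there is a set $V_a$ of $2s$ machines and a set $W_a$ of $M_a=2s\cdot q^{a-s}$ machines. We place complete bipartite graphs between $V_0$ and $V_s$, between $V_a$ and $V_{a+1}$ for $s\le a<T$, and between $V_a$ and $W_a$ for $s\le a\le T$. The \emph{level} $r(i)$ of machine $i$ is the index of the set that contains it.

\emph{The jobs.} There is one job for each machine, and the \emph{type} of the job is the level of that machine. A job of type $0$ costs $1$ on $V_0$ and $1-1/s$ elsewhere. For $a\ge s$, let $b=\min\{a+1,T\}$ and $\eta_a=2s/(aM_b)$. The cost of a job of type $a$ on machine $i$ is
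\[
2-\frac{\min\{r(i),b\}}{a}-\eta_a\cdot(\one_{W_b})_i .
\]
Machines in the same set are twins. Each job costs at most $1$ on its own machine, so $\opt\le1$. Since $\eta_a\le1/a$, all costs are at least $1-2/s$.

\emph{The excesses.} A job of type $0$ has excess $2s\cdot(1/s)=2$ on $V_0$. For a job of type $a\ge s$ we have $b>s$, and its excess is
\begin{align*}
2\cdot(-s/a)+2s\cdot(1/a)&=0 &&\text{on }V_s,\\
2s\cdot(-1/a)+2s\cdot(1/a)&=0 &&\text{on }V_{a'}\text{ for } s<a'<b,\\
2s\cdot(-1/a)+M_b\cdot\eta_a&=0 &&\text{on }V_b,\\
2s\cdot(-\eta_a)&=-4s^2/(aM_b) &&\text{on }W_b .
\end{align*}
Every other machine outside $V_0$ has the same cost for this job as all its neighbors, so the excess there is $0$.

\emph{The bound.} Let $A$ have makespan less than $2-4/s$. Then no machine receives two jobs, and since $n=m$, each receives exactly one. Jobs of type $a\ge s$ cost $2$ on $V_0$. So the two machines of $V_0$ receive the two jobs of type $0$, which contribute $4$ to $D(A)$.

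There are $2s+M_a\le2M_a$ jobs of type $a\ge s$, and all of them are placed outside $V_0$. Together they contribute at least $-8s^2M_a/(aM_b)$. For $a<T$, this is at least $-8s/q=-1/T$. For $a=T$, it equals $-8s^2/T=-1$. Therefore $D(A)\ge4-1-1=2$, and $A$ is not locally proportionable by Lemma~\ref{lem:char}. So every locally proportionable allocation has makespan at least $2-4/s>(2-\epsilon)\cdot\opt$.
\end{proof}

\begin{remark}
On the complete graph, normalized instances (those in which $c_i([n])$ does not depend on $i$) admit a proportional schedule of optimal makespan~\cite{FGNP}. On weighted networks, the lower bound of $2$ survives normalization, by the padding that \cite{FGNP} use for envy-freeness. Add a machine and a job to the instance above. The new machine has cost $C/n$ for each old job and $0$ for the new job. Each old machine $i$ has cost $C-c_i([n])$ for the new job. For large $C$, an allocation of makespan less than $2-4/s$ gives the new machine exactly the new job. If we attach the new machine by an edge of sufficiently small weight, every such allocation still has positive excess.
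\end{remark}

\section{One Lottery for All Undirected Networks}\label{sec:lottery}

Let $\Delta_{i,k}(A)=c_i(A_i)+c_k(A_k)-c_i(A_k)-c_k(A_i)$ be the total cost that machines $i$ and $k$ would save by swapping bundles. Because Theorem~\ref{thm:main} holds for all edge weights, it controls all these quantities at once in expectation.

\begin{corollary}
Every instance has a lottery over allocations of makespan at most $\frac{3+\sqrt5}{2}\cdot\opt$ such that $\mathbb E[\Delta_{i,k}(A)]\le0$ for all machines $i,k$. With payments that depend on the network, this lottery is locally proportional in expectation on any given undirected network, and envy-free in expectation along the edges of any given forest.
\end{corollary}

\begin{proof}
Let $\mathcal A$ be the finite set of allocations that meet the makespan bound. On an undirected network, $D(A)=\sum_{i<k}w_{i,k}\Delta_{i,k}(A)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:char},
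\[
\min_{A\in\mathcal A}\ \sum_{i<k}w_{i,k}\Delta_{i,k}(A)\le0
\]
for all positive weights, and by continuity for all nonnegative weights. The minimax theorem gives the lottery.

Given an undirected network, define $e$ as in the proof of Lemma~\ref{lem:char}. The sum of $\mathbb E[e_i]$ over a component equals the sum of $w_{i,k}\mathbb E[\Delta_{i,k}(A)]$ over its edges, so it is at most zero. That proof, applied to $\mathbb E[e]$ on each component, provides the payments.

Finally, machines $i$ and $k$ do not envy each other in expectation exactly when
\[
\mathbb E[c_i(A_i)-c_i(A_k)]\le p_i-p_k\le\mathbb E[c_k(A_i)-c_k(A_k)] .
\]
This interval is nonempty because $\mathbb E[\Delta_{i,k}(A)]\le0$. On a forest, the differences $p_i-p_k$ along the edges can be chosen independently.
\end{proof}

\section{Directed Networks}\label{sec:directed}

Theorem~\ref{thm:directed} and the tightness part of Theorem~\ref{thm:frac} both follow from the next lemma, which forces a large load onto one machine. We prove it in Appendix~\ref{app}. To \emph{attach a leaf} to a machine means to join a new machine to it with weight $1$ in both directions. This keeps a network connected and balanced.

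\begin{lemma}\label{lem:leaves}
Consider a connected balanced network on a set $U$, a machine $o\in U$, and numbers $y>0$ and $K'>1$. Let $H=L+y\cdot\mathrm{diag}(\one_{\{o\}})$. Let $\emptyset=S_0\subset S_1\subset\dots\subset S_T\subset U$. Suppose that for each $t\in[T]$ we are given a machine $a_t\in S_t\setminus S_{t-1}$ and a vector $h^t\in\R^U_{>0}$ such that
\[
h^t_{a_t}=1,\qquad h^t\ge K'\ \text{ outside }S_t,\qquad Hh^t\ge0\ \text{ on }S_t .
\]
Let $F_t=(Hh^t)_{a_t}$. Then, for every $\delta>0$, we can attach leaves and choose an instance with $\opt\le1+\delta$ such that the following holds. Every fractional allocation $x$ that has $D(x)\le0$ and uses only pairs with $c_{i,j}<K'$ satisfies
\[
y\cdot\ell_o(x)\ge\sum_{t\in[T]}F_t-\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Let $q=1+\epsilon$, $K'=3\beta$, and $y=2(qK'+1)$. Choose a positive integer $N$ such that $\eta=(K'-1)/(q^N-1)$ is at most $1/4$, and an integer $T$ such that $T\epsilon/4-1\ge yK'$.

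Let $U=\{0,1,\dots,TN+1\}$ be a cycle with $w_{i,i+1}=q$ and $w_{i+1,i}=1$, where indices are taken modulo $TN+2$. This network is connected and balanced, and
\[
(Lf)_i=q(f_i-f_{i-1})+(f_i-f_{i+1}).
\]
This expression vanishes if $f$ has the form $f_k=\alpha+\alpha'q^k$ on $k\in\{i-1,i,i+1\}$. Let $o=0$. For $t\in[T]$, let $S_t=\{0,\dots,tN\}$ and $a_t=(t-1)N+1$, and define
\[
h^t_i=\begin{cases}
(1+q^{\,i-a_t})/2 & \text{if } 0\le i\le a_t,\\
1+\eta\,(q^{\,i-a_t}-1) & \text{if } a_t\le i\le tN+1,\\
K' & \text{if } tN+1\le i\le TN+1 .
\end{cases}
\]
The formulas agree where they overlap. By the observation above, $Hh^t=0$ on $S_t\setminus\{0,a_t\}$. Since $h^t_0\ge1/2$, $h^t_1\le1$, and $h^t_{TN+1}=K'$, we have $(Hh^t)_0\ge-qK'-1+y/2=0$. Finally,
\[
F_t=q\cdot\frac{1-1/q}{2}-\eta\,(q-1)=\epsilon\Big(\frac12-\eta\Big)\ge\frac\epsilon4 .
\]

Apply Lemma~\ref{lem:leaves} with $\delta=1$. The resulting network satisfies the condition on the weights, and $\opt\le2$. By Lemma~\ref{lem:char}, a locally proportionable allocation has nonpositive excess. So it either uses a pair with $c_{i,j}\ge K'$, or gives machine $0$ a load of at least $(T\epsilon/4-1)/y\ge K'$. In both cases its makespan is at least $3\beta>\beta\cdot\opt$.
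\end{proof}

\section{Conclusion}

With payments, local proportionality costs only a constant factor in the makespan on every undirected network, and this fails once any fixed asymmetry is allowed in the weights. We found the exact constant for instances with twins, and the exact trade-off for fractional allocations. For general instances, a gap between $2$ and $(3+\sqrt5)/2$ remains. Since Theorem~\ref{thm:frac} is tight, the bound $K+\Lambda(K)$ cannot be lowered by improving $\Lambda$. Is the factor $2$ attainable without twins? It would also be interesting to know which graphs admit the factor $3/2$.

\appendix

\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:leaves}]
For each $t\in[T]$, attach a set $Z_t$ of $M_t$ leaves to $a_t$. The numbers $M_1,\dots,M_T$ will be chosen in this order. From now on, $L$ and $H$ refer to the enlarged network. Extend each $h^t$ by giving every leaf the value of its neighbor. Then $Hh^t$ is unchanged on $U$ and is zero on the leaves.

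Let $R_t=(S_t\setminus\{a_t\})\cup Z_1\cup\dots\cup Z_{t-1}$. We claim that there is a unique vector $g^t$ that vanishes outside $R_t$ and satisfies $Hg^t=1$ on $R_t$. This is a square linear system, so it suffices to show that a solution $g$ of the homogeneous system is zero. By balance, such a solution satisfies
\[
0=g^\top Hg=\frac12\sum_{i,k}w_{k,i}(g_i-g_k)^2+y\,g_o^2 .
\]
Hence $g$ is constant by connectivity, and it vanishes at $a_t$. This proves the claim.

None of $a_t,\dots,a_T$ lies in $R_t$, so no machine of $R_t$ is adjacent to $Z_t\cup\dots\cup Z_T$. It follows that the values of $g^t$ on $R_t$ and the number $\gamma_t=(Hg^t)_{a_t}$ do not depend on $M_t,\dots,M_T$. Define
\[
v_t=\frac{F_t}{M_t+1-\gamma_t}\qquad\text{and}\qquad f^t=h^t+v_t\cdot\big(g^t+\one_{Z_t}\big).
\]
As $M_t\to\infty$, we have $v_t\to0$ and $M_tv_t\to F_t$. Choose $M_t$ so large that $0\le v_t\le\delta$, $f^t\ge0$, and $M_tv_t\ge F_t-\delta/T$.

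The instance has $M_t$ jobs with cost vector $f^t$, for each $t\in[T]$. Placing one of them on each leaf in $Z_t$, where it costs $1+v_t$, shows that $\opt\le1+\delta$.

The vector $H\one_{Z_t}$ equals $1$ on $Z_t$, equals $-M_t$ at $a_t$, and is zero elsewhere. Also, $Hg^t=0$ on $Z_t$. Therefore
\[
Hf^t\ge v_t\ \text{ on }R_t,\qquad Hf^t=v_t\ \text{ on }Z_t,\qquad (Hf^t)_{a_t}=F_t+v_t(\gamma_t-M_t)=v_t .
\]
Every other machine lies in $U\setminus S_t$ or is a leaf attached to a machine in $U\setminus S_t$, so $f^t=h^t\ge K'$ there. Thus $(Hf^t)_i\ge v_t$ whenever $f^t_i<K'$. For $x$ as in the statement, we conclude that
\[
y\cdot\ell_o(x)\ \ge\ D(x)+y\cdot\ell_o(x)\ =\ \sum_{i,j}x_{i,j}\,(Hc^j)_i\ \ge\ \sum_tM_tv_t\ \ge\ \sum_tF_t-\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:frac}]
For $K=2$ we have $\Lambda(2)=1$, and two adjacent machines with two jobs of unit cost on both show tightness. Now let $K<2$ and $0\le\lambda<\Lambda(K)$. By continuity, there is $K'\in(K,2)$ with $\Lambda(K')>\lambda$. Let
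\[
\rho=K'-1,\qquad z=\frac{1-\rho}{2\rho},\qquad r_i=\Big(1+\frac1z\Big)^{i-1}.
\]
Let $U=[T+1]$ be an undirected path in which the edge $\{i,i+1\}$ has weight $z/r_i=1/(r_{i+1}-r_i)$. Let $o=1$ and $y=1$. For $t\in[T]$, let $S_t=[t]$ and $a_t=t$, and set $h^t_i=r_i/r_t$ for $i\le t$ and $h^t_i=K'$ for $i>t$.

Consider $(Hh^t)_i$ for $i\le t$. The edge to $i-1$ contributes $1/r_t$. For $i=1$ there is no such edge, and the term $y\,h^t_1$ contributes the same amount. The edge to $i+1$ contributes $-1/r_t$ if $i<t$, and $-\rho z/r_t$ if $i=t$. So $(Hh^t)_i=0$ for $i<t$, and $F_t=(1-\rho z)/r_t=(1+\rho)/(2r_t)$. As $T\to\infty$,
\[
\sum_{t\in[T]}F_t\ \longrightarrow\ \frac{1+\rho}{2}\cdot(1+z)=\frac{(1+\rho)^2}{4\rho}=\Lambda(K') .
\]
Choose $T$ and $\delta>0$ such that $K(1+\delta)<K'$ and $\sum_tF_t-\delta>\lambda(1+\delta)$. Lemma~\ref{lem:leaves} gives a weighted tree and an instance for which $\LP(K\cdot\opt,\lambda\cdot\opt)$ is infeasible. By Lemma~\ref{lem:char}, the constant $\Lambda(K)$ cannot be replaced by $\lambda$.
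\end{proof}

\end{document}
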